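# How much can grouping gain? Sharp efficiency limits for estimating equations in a spatial probit model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far grouped estimating equations can improve on the pooled probit estimator under spatial correlation. The data lie on a $d$-dimensional lattice and the regressors are i.i.d. Gaussian. The errors form an independent Gaussian Matérn field with smoothness $\nu$, large range $\rho$ and no nugget. The gain is the factor by which the sandwich variance of a ratio of slope coefficients is reduced. With groups of size at most $L\ge2$ fixed in advance, the largest gain of generalized estimating equations (GEE) is, up to constants, $L\log(1+\Lambda/L)$. Here $\Lambda=\rho^{d\nu/(d+\nu)}$ for $\nu<1$, while $\Lambda=\rho^{d/(d+1)}$ for every $\nu>1$. For arbitrary grouped estimating functions, the same law holds for all $\nu$ with $\rho^{d\nu/(d+\nu)}$ in place of $\Lambda$. Thus fixed groups of bounded size gain at most order $\log\rho$, and for $\nu>1$ every GEE loses a power of $\rho$ against the full likelihood. Changing the groups removes the logarithmic limit: a GEE estimator on pairs of nearby observations, matched on the first-step index, is asymptotically normal and gains the full order $\Lambda$.

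**keywords:** generalized estimating equations; spatial probit; efficiency bound; group size; partial likelihood; matching

## 1 Introduction

Binary decisions of nearby agents often share unobserved causes. Neighboring farms face similar soil when they decide on a new technology, and neighboring firms face the same local demand when they decide on entry. A probit model with a spatially correlated latent error describes such data, but its likelihood is an integral whose dimension is the sample size. The pooled probit estimator avoids this integral by ignoring the correlation.

Grouping is a compromise. Lu, Wang and Wooldridge (2018) divide the sample into small groups by location. They then apply the generalized estimating equations (GEE) of Liang and Zeger (1986), with a working covariance matrix for each group; see also Wang, Wooldridge, Xu, Lu and Zheng (2024). Their theorems concern consistency, asymptotic normality and variance estimation, and the efficiency gain is assessed numerically. The 2018 probit simulations show sizable gains, while a later presentation reports none for the probit GEE (Lu, Wang and Wooldridge, 2019). Related methods are the bivariate partial likelihood of Wang, Iglesias and Wooldridge (2013), the composite likelihood of Heagerty and Lele (1998), and the quasi-likelihood of Lin and Clayton (2005), which uses a full covariance matrix.

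Most work on the efficiency of GEE concerns independent clusters. Mancl and Leroux (1996) show that it depends on the variation of the regressors within clusters. Chaganty and Joe (2004), the closest work to ours, stress that the means of binary variables limit their correlation. They find that a suitably weighted GEE is highly efficient in their comparisons with maximum likelihood. For linear spatial regression, Paciorek (2010) examines how the precision of generalized least squares depends on spatial scales. Bevilacqua and Araya (2026) prove that linear prediction is asymptotically optimal for sufficiently regular transformations of Gaussian fields, a class that excludes thresholding. To our knowledge, the published literature does not determine how the attainable gain depends on the group size and the range.

We determine this dependence, up to constants, for ratios of slope coefficients in a lattice model with i.i.d. Gaussian regressors and Matérn errors. There are three contributions.

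First, the best GEE on fixed groups of size at most $L$ gains order $L\log(1+\Lambda/L)$, where $\Lambda$ grows with the range. The upper bound covers every partition and every working covariance. It includes a single group with the true $n\times n$ covariance matrix.

Second, arbitrary estimating functions on fixed groups obey the same law with a ceiling $\Lambda_*$ in place of $\Lambda$. The two ceilings have the same order exactly when $\nu<1$. For smoother errors, linearity in the residuals is itself a source of unbounded inefficiency.

Third, groups of size two reach the ceiling $\Lambda$ if they are formed by matching nearby observations on the fitted index. The estimator needs only a sort and an exchangeable working correlation.

Several ideas are borrowed. Differencing observations with close estimated indices is due to Ahn and Powell (1993), and pairing by a scalar index is familiar in experimental design (Bai, 2022). The special role of slope ratios under Gaussian regressors goes back to Ruud (1983). The exponent in $\Lambda_*$ is that of boundary estimation (Korostelev and Tsybakov, 1993). Our bound on inverse covariance matrices is in the spirit of diagonal dominance arguments for interpolation matrices (Narcowich and Ward, 1991).

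Section 2 sets out the model and the estimators. Section 3 gives two examples, and Section 4 states the theorems. All proofs are in Section 5.

## 2 Methodology

### 2.1 Notation and definitions

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put $v=\Phi(1-\Phi)$ and $w=\phi/\sqrt v$. For a set $B$ of sites, $y_B$ is the corresponding subvector of $y$. The $L_2$ norm of a random variable is $\|\cdot\|_2$.

**A.1)** The sites are $D_n=\{1,\dots,N\}^d$, where $n=N^d$ and $N$ is a power of two.

**A.2)** The responses are $y_i=1\{e_i<t_i\}$, with index $t_i=\alpha+x_i^\top\beta$ and $\beta\neq0$. The $x_i$ are i.i.d. $N(0,I_p)$ with $p\ge2$, and are independent of $e$.

**A.3)** The error $e$ is a centered stationary Gaussian field on $\mathbb R^d$ with variance one and Matérn spectral density
$$f_\rho(\omega)=C_{d,\nu}\,\rho^d(1+\rho^2|\omega|^2)^{-\nu-d/2},\qquad \nu>0,\quad \rho_0\le\rho\le N .$$

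Write $\theta=(\alpha,\beta^\top)^\top$, $\bar x_i=(1,x_i^\top)^\top$ and $u_i=y_i-\Phi(t_i)$. Let $\mu$ be the normal density of $t_i$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants. These constants, and the threshold $\rho_0$, depend only on $d$, $\nu$ and $\theta$. They never depend on $n$, $\rho$ or the groups.

For $0<x\le1$, let $\sigma(x)$ equal $x^\nu$ if $\nu<1$, $x\sqrt{1+\log(1/x)}$ if $\nu=1$, and $x$ if $\nu>1$. With $\kappa=\min(\nu,1)/2$,
$$(x'/x)^\kappa\le\sigma(x')/\sigma(x)\le x'/x\qquad(0<x\le x'\le1).\tag{1}$$

**Definition 1.** Let $r_0\in[1,\rho]$ solve $r_0^d\,\sigma(r_0/\rho)=1$. The two ceilings are $\Lambda=r_0^d$ and $\Lambda_*=\rho^{d\nu/(d+\nu)}$.

Thus $\Lambda\le\Lambda_*\le n$, and
$$\Lambda=\Lambda_*\ \ (\nu<1),\qquad \Lambda\asymp\big(\rho/\sqrt{\log\rho}\big)^{d/(d+1)}\ \ (\nu=1),\qquad \Lambda=\rho^{d/(d+1)}\ \ (\nu>1).$$

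Let $m\le n$ be a power of two. By *boxes of size $m$* we mean a tiling of $D_n$ by translates of one rectangle with $m$ sites, whose sides are powers of two differing by at most a factor of two.

### 2.2 Grouped estimating equations and their gain

Let $B_1,\dots,B_G$ be a nonrandom partition of $D_n$. A *grouped estimating function* is a sum
$$\Psi=\sum_g\psi_g(y_{B_g},x_{B_g};\theta)\in\mathbb R^{p+1},$$
whose terms are square integrable and have mean zero given $x$. Let $S$ be the score of the full likelihood. We require $H=E[\Psi S^\top]$ to be nonsingular. For smooth $\Psi$, this is the usual matrix $-E[\partial\Psi/\partial\theta^\top]$. The sandwich variance is
$$V=H^{-1}E[\Psi\Psi^\top]H^{-\top}.$$
It includes all covariances between groups.

We call $\Psi$ *linear* if $\psi_g=A_g(x_{B_g};\theta)\,u_{B_g}$. The quasi-score of Lu, Wang and Wooldridge (2018) is linear for every choice of working covariance.

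Our target is a ratio of two slopes, which is also the ratio of two partial effects. Its gradient is orthogonal to $\beta$. We therefore fix a unit vector $a\perp\beta$ and put $\bar a=(0,a^\top)^\top$. An affine change of regressors preserves this orthogonality, so the standardization in A.2) is harmless. For the pooled probit, (7) below gives $\bar a^\top V\bar a=1/(nJ_0)$ for every $\rho$, where $J_0=E\,w(t_i)^2$.

**Definition 2.** The gain of $\Psi$ is $\mathcal G(\Psi)=1/(nJ_0\,\bar a^\top V\bar a)$. Let $\Gamma_{\rm all}(L)$ be its supremum over all partitions into groups of size at most $L$ and all grouped estimating functions. Let $\Gamma_{\rm GEE}(L)$ be the same supremum over linear ones.

The functions in these suprema may use the true $\rho$ and $\nu$. When $L=n$, the weights may depend on all regressors. Hence $\Gamma_{\rm GEE}(n)$ also covers groups that overlap or are chosen from the regressors.

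### 2.3 The first-step choice of the groups

Divide $D_n$ into boxes of size $m\ge2$. Given a trial value $\tau$, sort the sites of each box by $\bar x_i^\top\tau$. Pair the first with the second, the third with the fourth, and so on. Let $i'$ be the partner of $i$.

Use the working correlation $\gamma=1-1/m$ within each pair. Write $w_i=w(t_i)$ and $\varepsilon_i=u_i/\sqrt{v(t_i)}$, both evaluated at $\tau$. Up to a common factor, the quasi-score and its scoring matrix are
$$\Psi_n(\tau)=\sum_i\bar x_iw_i(\varepsilon_i-\gamma\varepsilon_{i'}),\qquad H_n(\tau)=\sum_i\bar x_iw_i(w_i\bar x_i-\gamma w_{i'}\bar x_{i'})^\top.\tag{2}$$
Let $\check\theta$ be the pooled probit estimator, rounded to the grid $n^{-1/2}\mathbb Z^{p+1}$. The rounding is Le Cam's technical device (van der Vaart, 1998, Section 5.7). The *matched-pair GEE estimator* is
$$\hat\theta=\check\theta+H_n(\check\theta)^{-1}\Psi_n(\check\theta).\tag{3}$$

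## 3 Spatial correlation in the latent error: two examples

We illustrate the results of Section 4 in the plane. Table 1 gives the order of the best gain for each method.

**Table 1.** Orders of the gain for $d=2$.

| Method | $\nu=1/2$ | $\nu=3/2$ |
|---|---|---|
| GEE, fixed groups of bounded size | $\log\rho$ | $\log\rho$ |
| Partial likelihood, fixed groups of bounded size | $\log\rho$ | $\log\rho$ |
| GEE, matched pairs | $\rho^{2/5}$ | $\rho^{2/3}$ |
| GEE, true $n\times n$ covariance | $\rho^{2/5}$ | $\rho^{2/3}$ |
| Full likelihood | $\rho^{2/5}$ | $\rho^{6/7}$ |

### 3.1 Example 1. Exponential correlation

For $\nu=1/2$ the latent correlation is $\exp(-|i-j|/\rho)$. In a linear model, generalized least squares on adjacent pairs would gain $\{1-\exp(-2/\rho)\}^{-1}\asymp\rho$, because a difference removes almost all of the error.

Binary responses behave differently. Even when $e_i$ and $e_j$ nearly coincide, $y_i-y_j$ has small variance only if $\Phi(t_i)$ and $\Phi(t_j)$ nearly coincide too. This rarely happens in a fixed pair. Averaging a weight of order $1/(|t_i-t_j|+\rho^{-1/2})$ leaves only $\log\rho$. Matching makes the coincidence typical.

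### 3.2 Example 2. A differentiable error field

For $\nu=3/2$ the latent correlation is $(1+|i-j|/\rho)\exp(-|i-j|/\rho)$. The error is locally close to a plane with a random slope. A likelihood can learn this slope from the responses and compare observations along the fitted plane. GEE weights depend only on regressors and locations, so they cannot do this. The efficiency of the best GEE relative to the full likelihood has order $\rho^{-4/21}$.

## 4 Theorems

### 4.1 Groups fixed in advance

**Theorem 1.** (GEE) *Under A.1)–A.3), for all $2\le L\le n$,*
$$\Gamma_{\rm GEE}(L)\asymp L\log(1+\Lambda/L).$$
*This order is attained by GEE on boxes with the true within-group covariance. In particular, $\Gamma_{\rm GEE}(n)\asymp\Lambda$.*

**Theorem 2.** (All estimating functions) *Under A.1)–A.3), for all $2\le L\le n$,*
$$\Gamma_{\rm all}(L)\asymp L\log(1+\Lambda_*/L).$$
*This order is attained by partial likelihood on suitable groups.*

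For bounded $L$ both orders are $\log\rho$. Replacing the best GEE by a multivariate probit likelihood within groups then improves only the constant. At the other end, Lemma 1 shows that $\Gamma_{\rm all}(n)$ is the gain of the full likelihood score, which corresponds to the Cramér–Rao bound. The efficiency of the best GEE is therefore
$$\frac{\Gamma_{\rm GEE}(n)}{\Gamma_{\rm all}(n)}\asymp\begin{cases}1,&\nu<1,\\ (\log\rho)^{-d/(2d+2)},&\nu=1,\\ \rho^{-d^2(\nu-1)/\{(d+1)(d+\nu)\}},&\nu>1.\end{cases}$$

### 4.2 Groups matched on the index

**Theorem 3.** (Matched pairs) *Assume A.1)–A.3), and let $m$ be a power of two with $2\le m\le\Lambda$. The gain $\mathcal G_m$ of the quasi-score in (2) does not depend on $n$, and $\mathcal G_m\gtrsim m$. As $N\to\infty$ with $\rho$ and $m$ fixed, the estimator (3) satisfies*
$$\sqrt n\,\bar a^\top(\hat\theta-\theta)\Rightarrow N\big(0,\ 1/(J_0\mathcal G_m)\big).$$
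*For the largest such $m$, $\mathcal G_m\asymp\Lambda\asymp\Gamma_{\rm GEE}(n)$.*

By Theorem 1, a GEE on fixed groups needs groups of size at least of order $\Lambda$ to do as well as these pairs. For $\nu<1$, the pairs are within a constant factor of the full likelihood. The estimator uses $\rho$ and $\nu$ only through the choice of $m$.

**Remark.** The upper bounds use A.1) only to count sites in balls. They hold for any finite set of sites at mutual distances at least one. Theorems 1 and 2 concern the sandwich variance at each $n$, and we prove a limit distribution only for (3). We make no claim about the intercept, the length of $\beta$, other regressor designs, or the size of the constants. The absence of a nugget is essential. If $e$ has an independent white noise component of fixed variance, Lemma 1 and (8) bound every gain by a constant.

## 5 Appendix

### 5.1 Some useful lemmas

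Let $\Sigma_B=\operatorname{Var}(e_B)$, $c_{ij}=\operatorname{Corr}(e_i,e_j)$ and $s_{ij}=(1-c_{ij}^2)^{1/2}$. The matrix $\Sigma_B$ is positive definite. The Bessel function form of the Matérn correlation (Stein, 1999, Chapter 2) gives, for $i\ne j$,
$$0<c_{ij}\lesssim \exp\{-|i-j|/(2\rho)\},\qquad s_{ij}\asymp\sigma\big(\min\{|i-j|/\rho,1\}\big).\tag{4}$$

The $m$-th nearest neighbor of a site is at distance $\gtrsim m^{1/d}$. For $\ell,A\ge1$ and fixed $C,a_1,a_2>0$, comparison with an integral gives
$$\sum_{1\le m\le C\ell}\log\{1+A^{a_1}(\ell/m)^{a_2}\}\lesssim\ell\log(1+A).\tag{5}$$
We also use
$$\ell\log(1+A/\ell)\asymp L\log(1+A/L)\qquad\text{when }\ell=\min(L,A).\tag{6}$$

Let $\Omega_B=\operatorname{Var}(y_B\mid t)$. It is positive definite because every response pattern has positive probability. For $i\in B$ define
$$\lambda_i^B=\frac{\partial\log P(y_B\mid t_B)}{\partial t_i},\qquad J_i(B)=E(\lambda_i^B)^2,\qquad J_i^{\rm lin}(B)=E\big[\phi(t_i)^2(\Omega_B^{-1})_{ii}\big].$$
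Write $\lambda_i=\lambda_i^{D_n}$. The first lemma adapts the argument of Godambe (1960) to dependent groups.

**Lemma 1.** *For a given partition, the largest gain is $(nJ_0)^{-1}\sum_g\sum_{i\in B_g}J_i(B_g)$, and the partial likelihood score attains it. The largest gain of a linear $\Psi$ is the same expression with $J_i^{\rm lin}$, and GEE with working covariances $\Omega_{B_g}$ attains it.*

*Proof.* The components of the $x_i$ orthogonal to $\beta$ are i.i.d. and independent of $(y,t)$. In particular, the $z_i=a^\top x_i$ are orthonormal given $(y,t)$.

Let $T=\bar a^\top H^{-1}\Psi$ and $h_i=E[Tz_i\mid y,t]$. We have $\bar a^\top S=\sum_iz_i\lambda_i$. Bessel's inequality and the definition of $H$ give
$$\sum_iEh_i^2\le ET^2=\bar a^\top V\bar a,\qquad \sum_iE[h_i\lambda_i]=1.$$
Only the group $B$ containing $i$ contributes to $h_i$, so $h_i$ is a function of $(y_B,t_B)$. Since $E[\lambda_i\mid y_B,t]=\lambda_i^B$, it follows that $|E[h_i\lambda_i]|\le\|h_i\|_2J_i(B)^{1/2}$.

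If $\Psi$ is linear, then $h_i=b^\top u_B$ with $b=b(t_B)$. We have $E[u_j\lambda_i\mid t]=\phi(t_i)1\{j=i\}$ and $b_i^2\le(\Omega_B^{-1})_{ii}\,b^\top\Omega_Bb$. Hence $|E[h_i\lambda_i]|\le\|h_i\|_2J_i^{\rm lin}(B)^{1/2}$. The Cauchy–Schwarz inequality in $i$ gives both upper bounds.

Now suppose $\Psi=\sum_i\bar x_ig_i(y,t)$. Since $E[z_i\bar x_j\mid y,t]=1\{i=j\}\bar a$, we get $\bar a^\top H=(\sum_iE[g_i\lambda_i])\,\bar a^\top$, and so
$$\bar a^\top V\bar a=\sum_iEg_i^2\Big/\Big(\sum_iE[g_i\lambda_i]\Big)^2.\tag{7}$$
Partial likelihood has $g_i=\lambda_i^B$. The stated GEE has $g_i=\phi(t_i)(\Omega_B^{-1}u_B)_i$, which is the linear projection of $\lambda_i^B$ on $u_B$ given $t$. In both cases $E[g_i\lambda_i]=Eg_i^2$, and this equals $J_i(B)$ or $J_i^{\rm lin}(B)$ respectively.

Both choices are admissible. Indeed $\lambda_i^B=-E[(\Sigma_B^{-1}e_B)_i\mid y_B,t]$, so
$$E[g_i^2\mid t]\le(\Sigma_B^{-1})_{ii}.\tag{8}$$
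Moreover, $H=\sum_gE[\psi_g\psi_g^\top]$ dominates the information matrix of one observation. ∎

**Lemma 2.** *(a) For $i\in B$ and $0<r\le\rho$, there is $h\in[0,1]^B$ with $h_i=1$, with $h_j=0$ for $|j-i|\ge r$, and with $h^\top\Sigma_B^{-1}h\lesssim(\rho/r)^{2\nu}$.*

*(b) For each cube of side $R$, there is a random polynomial $P_0$ of degree at most $\lfloor\nu\rfloor$, depending only on $e$, such that for $i,j$ in the cube*
$$\|e_i-P_0(i)\|_2\lesssim(R/\rho)^\nu,\qquad\|e_i-P_0(i)-e_j+P_0(j)\|_2\lesssim(R/\rho)^\nu(|i-j|/R)^\kappa .$$

*Proof.* (a) Take $h_j=\chi((j-i)/r)$, where $\chi$ is smooth, has values in $[0,1]$, vanishes outside the open unit ball, and has $\chi(0)=1$. We have $b^\top\Sigma_Bb=\int|\sum_jb_j\exp(\mathrm i\omega^\top j)|^2f_\rho(\omega)\,d\omega$. Fourier inversion and the Cauchy–Schwarz inequality give
$$h^\top\Sigma_B^{-1}h=\sup_b\frac{(b^\top h)^2}{b^\top\Sigma_Bb}\lesssim\int\frac{r^{2d}|\hat\chi(r\omega)|^2}{f_\rho(\omega)}\,d\omega\lesssim(\rho/r)^{2\nu}.$$

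(b) Put the origin in the cube and let $k=\lfloor\nu\rfloor$. In the spectral representation of $e$, discard the frequencies $|\omega|>1/R$. For the remaining frequencies, replace the exponential by its Taylor polynomial of degree $k$. Call the result $P_0$.

The integrand representing $e_i-P_0(i)$ is $\lesssim\min\{1,(R|\omega|)^{k+1}\}$. Its increment between $i$ and $j$ is $\lesssim(|i-j|/R)(R|\omega|)^{k+1}$ for $|\omega|\le1/R$, and $\lesssim(|i-j||\omega|)^\kappa$ otherwise. Integrate the squares against $f_\rho(\omega)\lesssim\rho^{-2\nu}|\omega|^{-d-2\nu}$, using $\kappa<\nu<k+1$. ∎

**Lemma 3.** *If $|B|\le L$ and $\ell=\min(L,\Lambda)$, then $\sum_{j\in B}J_j^{\rm lin}(B)\lesssim|B|\,\ell\log(1+\Lambda/\ell)$.*

*Proof.* For distinct $j,k\in B$, put $\Delta_{jk}=s_{jk}+|t_j-t_k|$. Define
$$R_j=\{\phi(t_j)(\Omega_B^{-1})_{jj}\}^{1/2}=\sup\{\phi(t_j)^{1/2}|b_j|:\ b^\top\Omega_Bb\le1\}<\infty .$$
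Since $\phi\le1$, it suffices to bound $E\sum_jR_j^2$. Fix an integer $M$ with $\kappa(M-1)>d$. Fix a smooth function $G$, supported in $[-1,1]$, with $G(0)=1$ and orthogonal to all polynomials of degree at most $M-2$. Steps 1 and 2 are conditional on $t$.

**Step 1: A test variable.** For $j\in B$ and $0<\delta\le1$, let
$$g(x)=G\big((x-t_j)/\delta\big)\phi(x)^{1/2},\qquad W=g'(e_j)/\phi(e_j).$$
Direct integration gives $EW=0$, $E[Wy_j]=\phi(t_j)^{1/2}$ and $EW^2\lesssim\delta^{-1}+t_j^2$.

For $k\ne j$, write $c=c_{jk}$ and $s=s_{jk}$. Integration by parts gives
$$E[Wy_k]=\int g'(x)\,\Phi\Big(\frac{t_k-cx}{s}\Big)dx=\phi(t_k)^{1/2}a_{jk},\qquad a_{jk}=c\int G\Big(\frac{x-t_j}{\delta}\Big)\mathcal K(x)\,dx,$$
where
$$\mathcal K(x)=\frac1{s\sqrt{2\pi}}\exp\Big\{-\frac{(1+c)^2(t_k-x)^2+(1-c)^2(t_k+x)^2}{8s^2}\Big\}.$$
Since $0<c<1$, we have $\int\mathcal K\lesssim1$. The Leibniz rule gives
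$$|\mathcal K^{(M-1)}(x)|\lesssim s^{-M}\exp\{-(t_k-x)^2/(16s^2)\}\lesssim(s+|t_k-x|)^{-M}.$$
It follows that $|a_{jk}|\lesssim c_{jk}(\delta/\Delta_{jk})^M$. For $\delta\ge\Delta_{jk}/2$, this comes from $\int\mathcal K\lesssim1$. For smaller $\delta$, subtract from $\mathcal K$ its Taylor polynomial of degree $M-2$ at $t_j$.

For every $b$,
$$\phi(t_j)^{1/2}b_j=E[W\,b^\top u_B]-\sum_{k\ne j}a_{jk}\phi(t_k)^{1/2}b_k .$$
Taking the supremum over $b^\top\Omega_Bb\le1$ gives
$$R_j\lesssim\delta^{-1/2}+|t_j|+\delta^MX_j,\qquad X_j=\sum_{k\ne j}c_{jk}\Delta_{jk}^{-M}R_k .$$
Let $\vartheta=2/(2M+1)$ and choose $\delta=\min(1,X_j^{-\vartheta})$. Then
$$R_j^2\lesssim1+t_j^2+X_j^\vartheta.\tag{9}$$

**Step 2: Solving the inequality.** Let $q=1+1/(2M)$, so that $M\vartheta=1/q$ and $1/q+\vartheta/2=1$. Split $X_j=X_j'+X_j''$ according to whether $\ell\Delta_{jk}<1$ or not. Put
$$U_k=\sum_{j\ne k}\Delta_{jk}^{-1/q}1\{\ell\Delta_{jk}<1\},\qquad U_k'=\sum_{j\ne k}c_{jk}(\ell\Delta_{jk})^{-M}1\{\ell\Delta_{jk}\ge1\}.$$
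Subadditivity of $x^\vartheta$ gives $\sum_j(X_j')^\vartheta\le\sum_kU_kR_k^\vartheta$. Next,
$$(X_j'')^\vartheta=\ell\,(\ell^{-M-1/2}X_j'')^\vartheta\le\ell+\ell^{1/2-M}X_j'',$$
so $\sum_j(X_j'')^\vartheta\le|B|\ell+\sqrt\ell\sum_kU_k'R_k$.

Sum (9) over $j$. Apply Young's inequality to $U_kR_k^\vartheta$ and to $\sqrt\ell\,U_k'R_k$, with a small coefficient on $R_k^2$. Moving those terms to the left yields
$$\sum_kR_k^2\lesssim\sum_k\big\{\ell+t_k^2+U_k^q+\ell(U_k')^2\big\}.\tag{10}$$

**Step 3: Expectations.** For independent $\xi_j\ge0$ and $1\le q\le2$,
$$E\Big(\sum_j\xi_j\Big)^q\le\sum_jE\xi_j^q+\Big(\sum_jE\xi_j\Big)^q.\tag{11}$$
This follows from $(\sum_j\xi_j)^q\le\sum_j\xi_j^q+\sum_j\xi_j(\sum_{l\ne j}\xi_l)^{q-1}$ and Jensen's inequality. We apply it given $t_k$, using that $\mu$ is bounded.

Only sites with $s_{jk}<1/\ell$ contribute to $U_k$, and there are $\lesssim\ell$ of them. This is clear if $\ell=L$. If $\ell=\Lambda$ and $\rho_0$ is large, (1) and (4) force $|j-k|\lesssim r_0$. By the same two relations, the $m$-th nearest of these sites has
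$$s_{jk}\gtrsim\sigma\big(\min(m,\Lambda)^{1/d}/\rho\big)\ge\min(m,\Lambda)/\Lambda^2\gtrsim m/\Lambda^2 .$$
Each term of $U_k$ has mean $\lesssim\ell^{1/q-1}$ and $q$-th moment $\lesssim\log\{1+1/(\ell s_{jk})\}$. By (11) and (5), $EU_k^q\lesssim\ell\log(1+\Lambda/\ell)$.

For the other sum,
$$E[U_k'\mid t_k]\lesssim\ell^{-1}\sum_{j\ne k}c_{jk}\min\{1,(\ell s_{jk})^{1-M}\}.$$
The right side is at most one if $\ell=L$. If $\ell=\Lambda$, divide the last sum into three parts.

- Sites within distance $r_0$ of $k$ contribute $\lesssim\Lambda$.
- Sites with $r_0<|j-k|\le\rho$ contribute $\lesssim\sum_j(|j-k|/r_0)^{-\kappa(M-1)}\lesssim\Lambda$.
- The rest contribute $\lesssim\rho^d\Lambda^{1-M}\le\Lambda$, since $\Lambda\ge(\rho/r_0)^\kappa$ by (1).

So $E[U_k'\mid t_k]\lesssim1$. The terms of $U_k'$ lie in $[0,1]$, and (11) with exponent two gives $E(U_k')^2\lesssim1$. Taking expectations in (10) completes the proof. ∎

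**Lemma 4.** *If $i\in B$, $|B|\le L$ and $\ell=\min(L,\Lambda_*)$, then $J_i(B)\lesssim\ell\log(1+\Lambda_*/\ell)$.*

*Proof.* Write $O_j=(y_j,t_j)$. Let $F$ and $f$ be the conditional distribution function and density of $e_i$ given $O_{B\setminus\{i\}}$. Then
$$\lambda_i^B=\frac{f(t_i)\{y_i-F(t_i)\}}{F(t_i)\{1-F(t_i)\}},\tag{12}$$
and therefore
$$J_i(B)=E\int\frac{\mu f^2}{F(1-F)}\lesssim E\Big[\frac{f(e_i)}{F(e_i)}+\frac{f(e_i)}{1-F(e_i)}\Big].$$
Let $r=\rho\ell^{-1/\nu}$ and $\mathcal N=\{j\in B:0<|j-i|<r\}$. The number of sites of $B$ within distance $2r$ of $i$ is $\lesssim\ell$, because either $\ell=L$ or $\ell=\Lambda_*=r^d$.

**Step 1: A shift of the field.** Let $\mathcal F$ be the $\sigma$-field generated by $e_i$ and $O_{B\setminus\{i\}}$. Take $h$ from Lemma 2(a) with center $i$ and radius $r$. Put $Q=(h^\top\Sigma_B^{-1}h)^{1/2}\lesssim\ell$ and $\xi=h^\top\Sigma_B^{-1}e_B\sim N(0,Q^2)$. For $j\in\mathcal N$ define
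$$M_j=\sup_{0<\delta\le1/\ell}\delta^{-1}P(|e_j-t_j|\le\delta\mid\mathcal F).$$
If $|e_j-t_j|>\delta$ for all $j\in\mathcal N$, replacing $e_B$ by $e_B\pm\delta h$ changes no $y_j$ with $j\ne i$. This change of variables in the Gaussian integral for $f$ gives
$$\frac{f(e_i\pm\delta)}{f(e_i)}\ge E\Big[1\{|e_j-t_j|>\delta\text{ for all }j\in\mathcal N\}\exp(\mp\delta\xi-\delta^2Q^2/2)\,\Big|\,\mathcal F\Big].$$

Let $Z=\ell+Q+4E[|\xi|\mid\mathcal F]+4\sum_{j\in\mathcal N}M_j$, and take $0<\delta\le1/Z$. With conditional probability at least $1/2$, the indicator is one and $|\delta\xi|\le1$. So the ratio is at least $\frac12\exp(-3/2)$. Integrating over $\delta$ shows that $F(e_i)$ and $1-F(e_i)$ are both $\gtrsim f(e_i)/Z$. Hence
$$J_i(B)\lesssim EZ\lesssim\ell+\sum_{j\in\mathcal N}EM_j.\tag{13}$$

**Step 2: A maximal inequality.** Let $\mathcal F_j$ be generated by $e_i$ and $O_{B\setminus\{i,j\}}$. Let $f_j$ be the conditional density of $e_j$ given $\mathcal F_j$, and put $\bar f_j=\sup f_j$. Marginals of log-concave densities are log-concave (Prékopa, 1973), so $f_j$ is unimodal. Summing over the two values of $y_j$ and integrating over $t_j$ gives
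$$E[M_j\mid\mathcal F_j]\lesssim\int\sup_{0<\delta\le1/\ell}\Big\{\frac1\delta\int_{x-\delta}^{x+\delta}f_j\Big\}\,dx .$$
The supremum over $\delta\le1/\bar f_j$ is at most $2\sup_{|x'-x|\le1/\bar f_j}f_j(x')$. By unimodality, this has integral at most $6$. The supremum over any range $[\delta_0,2\delta_0]$ has integral at most $4$. Counting dyadic ranges and applying Jensen's inequality,
$$EM_j\lesssim1+\log(1+E\bar f_j/\ell).\tag{14}$$

**Step 3: The height of $f_j$.** Take $\tilde h$ from Lemma 2(a) with center $j$ and radius $|i-j|$. Then $\tilde h_i=0$, and $\tilde Q=(\tilde h^\top\Sigma_B^{-1}\tilde h)^{1/2}\lesssim(\rho/|i-j|)^\nu$. Write $e_B=e^\circ+\zeta\tilde h$, where $\zeta=\tilde h^\top\Sigma_B^{-1}e_B/\tilde Q^2$. The variable $\zeta$ is $N(0,\tilde Q^{-2})$ and independent of $e^\circ$. Also $e_i=e_i^\circ$ and $e_j=e_j^\circ+\zeta$.

Given $e^\circ$ and $O_{B\setminus\{i,j\}}$, the law of $\zeta$ is this normal law truncated to an interval $I$. Its mode $\zeta_0$ satisfies $|\zeta_0|\le|\zeta|$. On one side of the mode, the density stays within a factor $\exp(3/2)$ of its maximum over a length $\min\{|I|/2,\,1/\tilde Q,\,1/(\tilde Q^2|\zeta_0|)\}$. The maximum is therefore $\lesssim|I|^{-1}+\tilde Q+\tilde Q^2|\zeta|$.

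The event $|I|\le\delta$ requires two distinct sites $k$ in the support of $\tilde h$ with $|t_k-e_k|\le\delta$, one for each endpoint of $I$. This support has $\lesssim\ell$ sites. Given $e$, the event thus has probability $\lesssim(\ell\delta)^2$, and so $E|I|^{-1}\lesssim\ell$. Since $f_j$ is a mixture of translates of these truncated densities,
$$E\bar f_j\lesssim\ell+(\rho/|i-j|)^\nu .$$

For the $m$-th nearest site $j\in\mathcal N$, we have $(\rho/|i-j|)^\nu/\ell\lesssim(\Lambda_*/\ell)^{1+\nu/d}(\ell/m)^{\nu/d}$. The lemma follows from (13), (14) and (5). ∎

### 5.2 Proof of Theorem 1

The upper bound follows from Lemmas 1 and 3 and (6).

For the lower bound, use boxes of size $m$, the largest power of two not exceeding $\min(L,\Lambda)$. By (1) and (4), $s_{ij}\lesssim1/\Lambda$ within a box $B$. The sum $e_i+e_j$ has a bounded density and is independent of $e_i-e_j$. So for every real $x$,
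$$P(x\text{ lies between }e_i\text{ and }e_j)\lesssim E|e_i-e_j|\lesssim s_{ij}.\tag{15}$$
It follows that $\operatorname{Var}(y_i-y_j\mid t)\le P(y_i\ne y_j\mid t)\lesssim\Lambda^{-1}+|t_i-t_j|$.

Let $d_i=\min_{j\in B\setminus\{i\}}|t_i-t_j|$. Then
$$(\Omega_B^{-1})_{ii}\ge\max_{j\in B\setminus\{i\}}\frac1{\operatorname{Var}(y_i-y_j\mid t)}\gtrsim\frac1{\Lambda^{-1}+d_i}.$$
On $\{|t_i|\le1\}$, we have $P(d_i\le x\mid t_i)\gtrsim mx$ for $0<x\le1/m$. Since $\Lambda\ge m$,
$$J_i^{\rm lin}(B)\gtrsim\int_0^{1/m}\frac{mx}{(\Lambda^{-1}+x)^2}\,dx\gtrsim m\log(1+\Lambda/m).$$
Lemma 1 and (6) complete the proof. ∎

### 5.3 Proof of Theorem 2

The upper bound follows from Lemmas 1 and 4 and (6).

If $L\le\Lambda^{1/2}$, the logarithms in Theorems 1 and 2 both have order $\log\rho$. The lower bound then follows from Theorem 1 and Lemma 1. So assume that $\ell=\min(L,\Lambda_*)\ge\Lambda^{1/2}$. Each group will have a dispersed half, which estimates the local shape of $e$, and a compact half, in which responses are compared.

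**Step 1: The groups.** Let $\mathcal P$ be the polynomials of degree at most $\lfloor\nu\rfloor$, with the supremum norm on a cube of side $R$. Equivalence of norms shows that $Q\in\mathcal P$ has Lipschitz constant $\lesssim\|Q\|_\infty/R$ on the cube. Cut the cube into $m_0^d$ equal subcubes, where $m_0$ is a large fixed power of two. Then every $Q\in\mathcal P$ satisfies $Q\ge\|Q\|_\infty/2$ or $Q\le-\|Q\|_\infty/2$ throughout some subcube.

Let $r$ be the largest power of two with $r^d\le\ell$. Let $R$ be the largest power of two with $(R/\rho)^\nu\le r^{-d}$. For large $\rho_0$,
$$2m_0\le r\le R\le N,\qquad R/r\asymp(\Lambda_*/\ell)^{1/\nu+1/d}.$$
Put $m=r^d/2$ and $\delta=1/m$.

Tile $D_n$ by cubes of side $R$, and tile each of these by small cubes of side $r$. In each small cube, the $m$ sites with even first coordinate form the *core* of a group. Distribute the remaining sites of the large cube among these groups so that each receives $m/m_0^d$ sites from each of the $m_0^d$ subcubes. Call them the *anchors* of the group. Each group has $2m\le L$ sites. Fix one group $B$, and take $P_0$ from Lemma 2(b) for its large cube.

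**Step 2: A fit from the anchors.** Let $\hat P\in\mathcal P$ be a measurable minimizer of the nonnegative, convex, piecewise linear function
$$\mathcal L(P)=\sum_{j\text{ anchor}}\big[(2y_j-1)\{P(j)-t_j\}\big]_+ .$$
We claim that, for some constant $0<b\le\kappa$,
$$P\big(\|\hat P-P_0\|_\infty>8K^2\delta\big)\lesssim K^{-b}\qquad(1\le K\le\sqrt m).\tag{16}$$

A term of $\mathcal L(P_0)$ is nonzero only if $t_j$ lies between $e_j$ and $P_0(j)$. So $E\mathcal L(P_0)\lesssim m\delta^2=\delta$.

Call an anchor $j$ *good* if $|e_j-P_0(j)|\le K\delta$ and $\mu\ge1/K$ on $[e_j-1,e_j+1]$. By Lemma 2(b) and the normality of $e_j$ and $\mu$, it fails to be good with probability $\lesssim K^{-b}$ for a small constant $b$. By Markov's inequality, outside an event of probability $\lesssim K^{-b}$, we have $\mathcal L(P_0)\le K\delta$ and at least half of the anchors in each subcube are good.

Given $e$, each of the two events $0<\pm(t_j-e_j)<K^2\delta$ has probability at least $K\delta$ for a good $j$, independently over $j$. So, outside a further event of probability $\lesssim\exp\{-K/(2m_0^d)\}$, every subcube contains a good anchor of each kind.

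On the remaining event, let $\|Q\|_\infty=8K^2\delta$. If $Q\ge4K^2\delta$ on a subcube, choose a good anchor there with $0<t_j-e_j<K^2\delta$. Then $y_j=1$ and
$$\mathcal L(P_0+Q)\ge4K^2\delta-K^2\delta-K\delta>\mathcal L(P_0).$$
The case $Q\le-4K^2\delta$ is symmetric. Convexity now gives (16).

Put $\tilde e_j=e_j-\hat P(j)$ and $\tilde t_j=t_j-\hat P(j)$. Take $K=\min\{(R/r)^{1/4},\sqrt m\}$ and $\eta=K^{-b}\le1$. For core sites $i$ and $j$, Lemma 2(b), the Lipschitz bound and (16) give
$$E\min(\delta,|\tilde e_i-\tilde e_j|)\lesssim\delta\{(r/R)^\kappa+K^2r/R+K^{-b}\}\lesssim\eta\delta.\tag{17}$$
Applying (16) with a large constant in place of $K$ also gives a constant $K_0$ such that, for large $\rho_0$,
$$P\big(|\tilde e_i|,|\tilde e_j|\le K_0\delta\ \text{ and }\ |e_i|,|e_j|\le2\big)\ge1/2.\tag{18}$$

**Step 3: Comparisons within the core.** Let $q(x)=1\{|x|\le\delta\}/(|x|+\eta\delta)$, so that $\int q=2\log(1+1/\eta)$. For a core site $i$ define
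$$T=1\{|\tilde t_i|\le K_0\delta\}\sum_{j}(y_i-y_j)\,q(\tilde t_i-\tilde t_j),$$
where $j$ runs over the other core sites. Given $e$ and the anchor data, the core indices are independent with density $\mu$.

Use (12), and recall that $f$ is the conditional density of $e_i$. This gives
$$E[T\lambda_i^B]=\sum_jE\big[\mu(e_i)1\{|\tilde e_i|\le K_0\delta\}\,q(\tilde e_i-\tilde t_j)\big]\gtrsim m\int q .$$
For the last bound, integrate over $t_j$ on the event in (18), where all relevant arguments of $\mu$ stay in a fixed bounded set.

To bound $ET^2$, use the variables $\tilde t_i$, $x=\tilde t_i-\tilde t_j$ and $x'=\tilde t_i-\tilde t_k$ for distinct $j,k$. Their conditional joint density is bounded. The event $y_i\ne y_j$ requires $\tilde t_i$ to lie between $\tilde e_i$ and $\tilde e_j+x$. By (17), the part of this interval inside $[-K_0\delta,K_0\delta]$ has expected length $\lesssim|x|+\eta\delta=1/q(x)$ for $|x|\le\delta$. If we also require $y_i\ne y_k$, the expected length is $\lesssim\min\{1/q(x),1/q(x')\}\le\{q(x)q(x')\}^{-1/2}$. Expanding the square, and using $\int q^{1/2}\le4\sqrt\delta$,
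$$ET^2\lesssim m\int q+m^2\Big(\int q^{1/2}\Big)^2\lesssim m\int q .$$

Therefore
$$J_i(B)\ge\frac{(E[T\lambda_i^B])^2}{ET^2}\gtrsim m\log(1+K^b)\gtrsim\ell\log(1+\Lambda_*/\ell).$$
The last step uses the order of $R/r$ and $\log m\gtrsim\log\rho$. Half of all sites are core sites, so Lemma 1 and (6) complete the proof. ∎

### 5.4 Proof of Theorem 3

**Step 1: The gain.** At $\tau=\theta$ the pairing depends only on $t$. So (7) applies with $g_i=w_i(\varepsilon_i-\gamma\varepsilon_{i'})$, for which $E[g_i\lambda_i]=Ew_i^2=J_0$. For any one box $B$,
$$\mathcal G_m=mJ_0\Big/\sum_{i\in B}Eg_i^2,$$
which does not depend on $n$. We show that the denominator is $\lesssim1$.

Let $\varepsilon(e,t)=\{1\{e<t\}-\Phi(t)\}/\sqrt{v(t)}$, and write
$$\varepsilon_i-\gamma\varepsilon_{i'}=m^{-1}\varepsilon_{i'}+\{\varepsilon(e_i,t_i)-\varepsilon(e_{i'},t_i)\}+\{\varepsilon(e_{i'},t_i)-\varepsilon(e_{i'},t_{i'})\}.$$
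We bound the second moment of each term given $t$, using the Mills ratio bound $\phi(x)/v(x)\lesssim1+|x|$.

The first term contributes $\lesssim1/m$ to $\sum_{i\in B}Eg_i^2$. By (15), the second has conditional second moment $\lesssim1/\{\Lambda v(t_i)\}$. It contributes $\lesssim(m/\Lambda)E\{\phi(t_i)/v(t_i)\}^2\lesssim1$.

For the third term, $\varepsilon(e_{i'},t_i)$ and $\varepsilon(e_{i'},t_{i'})$ have variance one and correlation
$$\exp\big\{-\tfrac12|\operatorname{logit}\Phi(t_i)-\operatorname{logit}\Phi(t_{i'})|\big\}.$$
The derivative of $\operatorname{logit}\Phi$ is $\phi/v$. So the conditional second moment is $\lesssim(1+|t_i|)\min(1,|t_i-t_{i'}|)$. After multiplication by $w_i^2$, this is $\lesssim|\int_{t_i}^{t_{i'}}\exp(-|x|)\,dx|$. The intervals belonging to different pairs in a box are disjoint, so the sum over $B$ is $\lesssim1$.

Hence $\mathcal G_m\gtrsim m$. The quasi-score (2) is linear for the one-group partition, so Theorem 1 also gives $\mathcal G_m\lesssim\Lambda$.

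**Step 2: Expansion.** From here on $\rho$ and $m$ are fixed, and constants may depend on them. Square integrable functions of two jointly normal variables with correlation $c$ have correlation at most $|c|$ in absolute value (Gebelein, 1941). With (4), this gives
$$E\Big[\Big(\sum_ib_i\varepsilon_i\Big)^2\,\Big|\,x\Big]\le C\sum_ib_i^2\tag{19}$$
for any coefficients $b_i$ depending on $x$.

By (19), the pooled probit score at $\theta$ is $O_p(\sqrt n)$. The field $(x_i,e_i)$ is stationary and mixing in the ergodic sense, since $c_{ij}\to0$ with distance. So the pooled Hessian divided by $n$ converges locally uniformly to a negative definite limit. Concavity of the pooled log likelihood gives $\check\theta-\theta=O_p(n^{-1/2})$.

With $t_i$ the true index, write
$$\Psi_n(\tau)=\sum_iA_i(\tau)\,\frac{y_i-\Phi(\bar x_i^\top\tau)}{\sqrt{v(t_i)}} .$$
The vector $A_i(\tau)$ depends only on the regressors in the box of $i$. It is almost surely continuous at $\theta$, because the true indices have no ties. The function $w$ is bounded, and for $\tau$ near $\theta$,
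$$|\log v(\bar x_i^\top\tau)-\log v(t_i)|\le C|\tau-\theta|(1+|x_i|^2).$$
So $A_i(\tau)$ and $\bar x_i\phi(\bar x_i^\top\tau)/\sqrt{v(t_i)}$ have square integrable envelopes on a small neighborhood of $\theta$.

Let $\tau_n=\theta+O(n^{-1/2})$ be nonrandom. With $\varepsilon_i$ evaluated at $\theta$,
$$\Psi_n(\tau_n)=\Psi_n(\theta)+\sum_i\{A_i(\tau_n)-A_i(\theta)\}\varepsilon_i-\sum_iA_i(\tau_n)\frac{\Phi(\bar x_i^\top\tau_n)-\Phi(t_i)}{\sqrt{v(t_i)}} .$$
The middle sum is $o_p(\sqrt n)$ by (19) and dominated convergence.

Put $\bar H=EH_n(\theta)/n$. This matrix dominates $(1-\gamma)E[w_i^2\bar x_i\bar x_i^\top]$ and so is positive definite. Dominated convergence and the law of large numbers over boxes show that the last sum is $n\{\bar H+o_p(1)\}(\tau_n-\theta)$. They also show that $H_n(\tau_n)/n\to_p\bar H$.

With probability arbitrarily close to one, $\check\theta$ is one of a bounded number of grid points within $O(n^{-1/2})$ of $\theta$. The expansions therefore hold at $\check\theta$, and
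$$\sqrt n(\hat\theta-\theta)=\bar H^{-1}\Psi_n(\theta)/\sqrt n+o_p(1).$$

**Step 3: The limit law.** As in the derivation of (7), $\bar a^\top\bar H=J_0\bar a^\top$. Hence
$$\sqrt n\,\bar a^\top(\hat\theta-\theta)=\frac1{J_0\sqrt n}\sum_iz_ig_i+o_p(1).$$
Given $(y,t)$, the leading term is exactly normal, with mean zero and variance $\sum_ig_i^2/(nJ_0^2)$. By the ergodic theorem over boxes, this variance converges in probability to $1/(J_0\mathcal G_m)$. ∎
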